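\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{te}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}

\begin{document}

\title{A Short Convergence Proof for the Distributed Spectral Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Distributed Spectral Gradient method (DSG) of Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c is a gradient tracking method in which every node chooses a new step-size at every iteration. Its authors proved that it converges R-linearly on smooth, strongly convex costs if the step-sizes are suitably safeguarded. We give a short proof of this theorem, with explicit safeguards and an explicit rate. The proof is an induction on the primal and dual errors, and its main step is the expansion of one square. It uses no small gain theorem, no spectral radius estimate, and no separate recursions for the network average and the consensus error. As a complement, a second short argument shows that the ratio of the two safeguards can be arbitrary.
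\end{abstract}

\section{Introduction}

Let $n$ nodes be linked by a connected network, and let node $i$ know only its own cost $f_i:\R^d\to\R$. By exchanging messages with their neighbors, the nodes have to find the minimizer of
\begin{equation}\label{objective}
f(y)=\sum_{i=1}^n f_i(y).
\end{equation}

This task is basic in distributed estimation, control and learning. With a constant step-size, the distributed gradient method \cite{NO} in general reaches only a neighborhood of the solution. \emph{Exact} methods remove this bias, either by a correction term \cite{extra} or by tracking the average gradient \cite{QL,NOS}. Jakoveti\'c, Kreji\'c and Krklec Jerinki\'c \cite{JKK} combined gradient tracking with \emph{spectral} step-sizes of Barzilai--Borwein type \cite{BB}. In their method, DSG, the inverse step-sizes vary across nodes and iterations within a safeguarding interval $[\smin,\smax]$. Their main result \cite[Theorem 4.1]{JKK} is that there are safeguards $0<\smin<\smax$ for which DSG converges R-linearly.

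The analyses of gradient tracking with node-dependent step-sizes that we know follow at least three error sequences. These are typically the error of the network average, the consensus error, and a tracking or dual error. In \cite{JKK}, and in its extension to time-varying networks \cite{MJK}, three recursions are converted into bounds on weighted sequence norms, and the small gain theorem is applied under several coupled conditions on the parameters; this technique comes from \cite{NOS,NOSU}. Another approach, used by Qu and Li \cite{QL} for a common step-size, collects the recursions in a $3\times3$ matrix and bounds its spectral radius. It is adapted to node-dependent step-sizes in \cite{XK}, and to a variant with adaptive step-sizes in \cite{GW}. Wu and Wang \cite{WW} treat a class of methods containing DSG, on nonconvex costs, with a three-term potential function. More compact arguments exist for a common constant step-size. One can merge the consensus and tracking errors, as in \cite{ACS}, or use a weighted primal-dual norm under further conditions on the spectrum of the weight matrix, as in \cite{ARYS}.

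Our aim is a direct proof of the theorem of \cite{JKK}. It rests on one observation. The dual error sums to zero over the nodes, so its inner product with the primal error involves only the disagreement between the nodes. Weighted averaging removes a fixed fraction of this disagreement, however small the step-size $\alpha$ is. As a result, the dual error enters the bound on the squared primal error with a coefficient of order $\alpha^2$, while strong convexity gives a decrease of order $\alpha$. The crudest bound on the dual error is then sufficient. We never have to estimate how well the nodes agree or how well they track the gradient.

The other ingredients are known. The primal-dual error recursion, which we rederive, is due to Jakoveti\'c \cite{J}. It is also the starting point of \cite{JKK}, from which we take the comparison with the smallest allowed step-size. Measuring errors by a weighted maximum amounts to the positive vector test used in \cite{XK}. Zero-mean errors that act only at second order are familiar from the analysis of stochastic gradient methods, e.g., \cite{GHR}; here the mean is taken over the nodes.

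Section~2 lists the assumptions, and Section~3 recalls the method and its error recursion. The theorem is proved in Section~4. Section~5, which is not needed for that proof, removes the restriction on the ratio $\smax/\smin$. Section~6 concludes.

\section{Model and preliminaries}

We work under the assumptions of \cite{JKK}. Subsection~2.1 concerns the costs and Subsection~2.2 the network. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.

\subsection{Optimization model}

\noindent{\bf Assumption A1.} The costs $f_i$ are twice continuously differentiable, and $\mu I\preceq\nabla^2f_i(y)\preceq LI$ for all $i$ and $y\in\R^d$, where $0<\mu\le L<\infty$.

\medskip
For $x\in\R^{nd}$ with blocks $x_1,\dots,x_n\in\R^d$, put $F(x)=\sum_i f_i(x_i)$. The eigenvalues of $\nabla^2F$ lie in $[\mu,L]$, so for all $x,z\in\R^{nd}$,
\begin{equation}\label{cost}
\begin{aligned}
(x-z)^T(\nabla F(x)-\nabla F(z))&\ge\mu\|x-z\|^2,\\
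\|\nabla F(x)-\nabla F(z)\|&\le L\|x-z\|.
\end{aligned}
\end{equation}
Let $y^*$ be the unique minimizer of \eqref{objective}, and let $x^*\in\R^{nd}$ have all its blocks equal to $y^*$.

\subsection{Network model}

\noindent{\bf Assumption A2.} The communication graph is simple, undirected and connected.

\medskip
\noindent{\bf Assumption A3.} The weight matrix $W=(w_{ij})\in\R^{n\times n}$ is symmetric and doubly stochastic, with $0<w_{ii}<1$. For $i\ne j$, the weight $w_{ij}$ is positive if $\{i,j\}$ is an edge and zero otherwise.

\medskip
The quadratic form $z^T(I\pm W)z=\frac12\sum_{i,j}w_{ij}(z_i\pm z_j)^2$ is positive definite for the plus sign. For the minus sign, it is nonnegative and vanishes exactly on constant vectors. Hence the eigenvalues of $W$ satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$, and
\[
\gamma:=1-\max_{i\ge2}|\lambda_i|\in(0,1].
\]
Let $\cW=W\otimes I$, let $\cI$ be the identity on $\R^{nd}$, and let $\cJ$ be the orthogonal projection that replaces each block of a vector by the average of all its blocks. For $z\in\R^{nd}$ write $\tilde z=z-\cJ z$. Then
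\begin{equation}\label{mix}
\cJ\cW=\cW\cJ=\cJ,\qquad \|\cW-\cI\|\le2,\qquad \|\cW\tilde z\|\le(1-\gamma)\|\tilde z\|,
\end{equation}
and, by orthogonality,
\begin{equation}\label{loss}
\|\cW z\|^2=\|\cJ z\|^2+\|\cW\tilde z\|^2\le\|z\|^2-\gamma\|\tilde z\|^2.
\end{equation}

\section{The distributed spectral gradient method}

\subsection{The algorithm}

DSG starts from any $x^0\in\R^{nd}$ and $u^0=\nabla F(x^0)$, and iterates
\begin{align}
x^{k+1}&=\cW x^k-\Sigma_k^{-1}u^k,\label{dsg1}\\
u^{k+1}&=\cW u^k+\nabla F(x^{k+1})-\nabla F(x^k),\label{dsg2}
\end{align}
where $\Sigma_k=\mathrm{diag}(\sigma_1^kI,\dots,\sigma_n^kI)$. Node $i$ obtains $\sigma_i^k$ by fitting a secant equation and projecting the result onto the safeguarding interval. Thus
\begin{equation}\label{safe}
\smin\le\sigma_i^k\le\smax,\qquad i=1,\dots,n,\quad k=0,1,\dots
\end{equation}
As in \cite{JKK}, nothing else about $\sigma_i^k$ is used, so the results hold for every step-size rule that satisfies \eqref{safe}.

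\subsection{Error recursion}

Define
\[
e^k=x^k-x^*,\qquad g^k=\nabla F(x^k)-\nabla F(x^*),\qquad v^k=u^k-g^k.
\]
The vectors $e^k$ and $v^k$ are the primal and dual errors of \cite{J,JKK}. Since $\cW x^*=x^*$, the updates \eqref{dsg1}--\eqref{dsg2} read
\begin{align}
e^{k+1}&=\cW e^k-\Sigma_k^{-1}u^k,\label{primal}\\
v^{k+1}&=\cW u^k-g^k=\cW v^k+(\cW-\cI)g^k.\label{dual}
\end{align}
The blocks of $v^0=\nabla F(x^*)$ sum to $\nabla f(y^*)=0$, and \eqref{dual} gives $\cJ v^{k+1}=\cJ v^k$. Therefore
\begin{equation}\label{zero}
\cJ v^k=0,\qquad k=0,1,\dots
\end{equation}

\section{Convergence results}

The following is Theorem~4.1 of \cite{JKK}, with explicit constants added.

\begin{te}\label{main}
Under A1--A3, there are safeguards $0<\smin<\smax$ for which the DSG iterates converge R-linearly to $x^*$ from every starting point. Specifically, if
\begin{equation}\label{choice}
\smin\ge\frac{41L^2}{\mu\gamma^3}\qquad\text{and}\qquad 1<\frac{\smax}{\smin}\le1+\frac{\mu\gamma}{20L},
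\end{equation}
then, for all $k\ge0$,
\[
\|x^k-x^*\|\le\Big(1-\frac{\mu}{4\smax}\Big)^k\max\Big\{\|x^0-x^*\|,\ \frac{\gamma}{4L}\|\nabla F(x^*)\|\Big\}.
\]
\end{te}

\noindent{\bf Proof.} Put $\alpha=1/\smax$ and $q=1-\alpha\mu/4$, and note that $\alpha\mu\le\gamma/2\le1/2$ by \eqref{choice}. By induction, it suffices to show that the bounds
\[
\|e^k\|\le r,\qquad \|v^k\|\le\frac{4L}{\gamma}\,r
\]
imply the same bounds at iteration $k+1$ with $qr$ in place of $r$. Assume that they hold. Then $\|g^k\|\le Lr$ and $\|u^k\|=\|g^k+v^k\|\le5Lr/\gamma$.

For the dual error, \eqref{dual}, \eqref{zero} and \eqref{mix} give
\[
\|v^{k+1}\|\le(1-\gamma)\frac{4L}{\gamma}\,r+2Lr=\Big(1-\frac\gamma2\Big)\frac{4L}{\gamma}\,r\le\frac{4L}{\gamma}\,qr.
\]

For the primal error, first replace $\Sigma_k^{-1}$ in \eqref{primal} by $\alpha\cI$. The symmetry of $\cW$ and \eqref{dual}, followed by \eqref{cost} and \eqref{zero}, give
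\[
(\cW e^k)^Tu^k=(e^k)^Tg^k+(e^k)^Tv^{k+1}\ge\mu\|e^k\|^2-\|\tilde e^k\|\,\|v^{k+1}\|.
\]
Now expand the square, using \eqref{loss} and then $2ab-\gamma a^2\le b^2/\gamma$:
\begin{align*}
\|\cW e^k-\alpha u^k\|^2
&\le(1-2\alpha\mu)\|e^k\|^2-\gamma\|\tilde e^k\|^2+2\alpha\|\tilde e^k\|\,\|v^{k+1}\|+\alpha^2\|u^k\|^2\\
&\le(1-2\alpha\mu)\|e^k\|^2+\alpha^2\big(\|v^{k+1}\|^2/\gamma+\|u^k\|^2\big)\\
&\le\big(1-2\alpha\mu+(16+25)\,\alpha^2L^2/\gamma^3\big)\,r^2.
\end{align*}
By the first condition in \eqref{choice}, this is at most $(1-\alpha\mu)r^2\le(1-\alpha\mu/2)^2r^2$. By \eqref{safe} and the second condition, $\|\Sigma_k^{-1}-\alpha\cI\|\le\alpha\mu\gamma/(20L)$. Hence
\[
\|e^{k+1}\|\le\Big(1-\frac{\alpha\mu}{2}\Big)r+\frac{\alpha\mu\gamma}{20L}\cdot\frac{5L}{\gamma}\,r=qr.\qquad\Box
\]

\medskip
The proof is the same in every dimension $d$ and allows $W$ to have negative eigenvalues. It uses \eqref{cost} only with $z=x^*$. If the initial coefficients $\sigma_i^0>0$ are chosen outside the safeguarding interval, then \eqref{zero} still holds, and R-linear convergence follows by starting the induction at $k=1$.

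\section{Wider safeguards}

Like the conditions in \cite{JKK,MJK}, which include $\smax/\smin<1+\mu/L$, condition \eqref{choice} keeps the safeguards close together. The experiments in both papers use $\smax=10^8$, and it is suggested in \cite{MJK}, on numerical evidence, that no bound on the spread of the step-sizes is needed. For time-invariant step-sizes, see \cite{XK}. The analysis in \cite{WW} allows time-varying step-sizes with any ratio, but its largest admissible step-size shrinks as the ratio grows.

We show here that a lower bound on $\smin$ alone is enough for DSG, and that this bound can be smaller than the one in \eqref{choice}. The potential function is of the same kind as in \cite{WW}. As in \cite{SDS}, the errors are compared with the steps actually taken, which keeps $\smax$ out of the condition.

\begin{te}\label{wide}
Let A1--A3 hold and let $40L/\gamma^2\le\smin<\smax<\infty$. Then there is a constant $C$, depending on the problem and on $x^0$, such that
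\[
\|x^k-x^*\|^2\le C\Big(1-\frac{\mu}{2\smax}\Big)^k,\qquad k=0,1,\dots
\]
\end{te}

\noindent{\bf Proof.} Let $\Phi(x)=F(\cJ x)-F(x^*)$. Its gradient $\cJ\nabla F(\cJ x)$ is $L$-Lipschitz. On the range of $\cJ$, the function $F$ is $\mu$-strongly convex with minimizer $x^*$, so
\begin{equation}\label{sandwich}
\frac\mu2\|\cJ x-x^*\|^2\le\Phi(x)\le\frac1{2\mu}\|\nabla\Phi(x)\|^2.
\end{equation}
Put $p^k=\Sigma_k^{-1}u^k$, $M=10L/\gamma^2$, and
\[
b_k=\|\tilde u^k\|+\frac{4L}{\gamma}\|\tilde x^k\|,\qquad V_k=\Phi(x^k)+\frac{2}{\gamma M}\,b_k^2.
\]
Since $x^{k+1}-x^k=(\cW-\cI)\tilde x^k-p^k$, the updates \eqref{dsg1}--\eqref{dsg2} and \eqref{mix} yield
\begin{align*}
\|\tilde x^{k+1}\|&\le(1-\gamma)\|\tilde x^k\|+\|p^k\|,\\
\|\tilde u^{k+1}\|&\le(1-\gamma)\|\tilde u^k\|+2L\|\tilde x^k\|+L\|p^k\|.
\end{align*}
Thus $b_{k+1}\le(1-\frac\gamma2)b_k+\frac\gamma2M\|p^k\|$, and convexity of the square gives
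\begin{equation}\label{b}
\frac{2}{\gamma M}\,(b_{k+1}^2-b_k^2)\le M\|p^k\|^2-\frac{b_k^2}{M}.
\end{equation}
By \eqref{zero}, $\cJ u^k=\cJ\nabla F(x^k)$, so $\|u^k-\nabla\Phi(x^k)\|\le\|\tilde u^k\|+L\|\tilde x^k\|\le b_k$. As $\Phi(x^{k+1})=\Phi(x^k-p^k)$ and $L\le M$, it follows that
\begin{align}
\Phi(x^{k+1})-\Phi(x^k)&\le-(u^k)^Tp^k+b_k\|p^k\|+\frac L2\|p^k\|^2\nonumber\\
&\le-(u^k)^Tp^k+\frac{b_k^2}{2M}+M\|p^k\|^2.\label{descent}
\end{align}
By \eqref{safe}, the number $(u^k)^Tp^k$ is at least $\smin\|p^k\|^2$ and at least $\|u^k\|^2/\smax$. Adding \eqref{b} and \eqref{descent}, and using $4M\le\smin\le\smax$, we obtain
\[
V_{k+1}-V_k\le-\frac12(u^k)^Tp^k-\frac{b_k^2}{2M}\le-\frac{\|u^k\|^2+4b_k^2}{2\smax}.
\]
The upper bound in \eqref{sandwich} and $2\mu\le\gamma M$ give
\[
\mu V_k\le\tfrac12(\|u^k\|+b_k)^2+b_k^2\le\|u^k\|^2+2b_k^2.
\]
Hence $V_{k+1}\le(1-\mu/(2\smax))V_k$. Finally, $\frac{2}{\gamma M}b_k^2\ge\frac{16L}{5\gamma}\|\tilde x^k\|^2\ge\frac\mu2\|\tilde x^k\|^2$, so the lower bound in \eqref{sandwich} gives $V_k\ge\frac\mu2\|x^k-x^*\|^2$. The claim holds with $C=2V_0/\mu$. $\Box$

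\section{Conclusion}

The R-linear convergence of DSG follows from a direct induction on two bounds, because the dual error has zero mean and so perturbs a step of common size only at second order. A separate descent argument shows that the upper safeguard can be arbitrarily large once $\smin\ge40L/\gamma^2$. Both results are worst-case statements about all safeguarded step-size rules. Like the theorem of \cite{JKK}, they do not explain why the spectral rule tolerates much larger step-sizes in experiments.

\end{document}
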